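# THE IMBALANCE LATTICE AND THE SUBMODULARITY OF HUFFMAN CODING FOLLOW FROM COUNTING INTERNAL NODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parker and Ram showed that the path-length sequences of full binary trees with $n$ leaves form a *lattice* under the imbalance ordering, and that weighted path-length, with positive descending weights, is *submodular* on it. We give a short, self-contained proof of both statements. A tree is represented by the number of its internal nodes at or below each depth, and imbalance becomes the componentwise ordering of these counts. The join is the componentwise maximum. The meet is obtained from the componentwise minimum by repeating one repair step, which never increases cost. The same representation yields the description of imbalance by majorization, and the proof extends to full $K$-ary trees and to nondecreasing convex penalties on path-length.

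**Key words.** Huffman coding, prefix codes, tree imbalance, lattices, submodular functions, majorization, Monge property.

**AMS subject classifications.** 94A45, 90C27, 05C05, 06A07

## 1. Introduction.

Huffman's algorithm finds an optimal code tree, but says little about how the other trees are arranged around it. Parker and Ram [8] described this arrangement. They ordered the path-length sequences of binary trees with $n$ leaves by exchanges that make a tree more balanced. Their main theorem says that this ordering is a lattice, the **imbalance lattice**, and that for positive descending weights the Huffman objective is **submodular** on it [8, Theorems 3.18 and 4.3].

The original proof is an induction on $n$. It contracts two trees, forms the meet and join of the contractions, and expands these again, following the last entries of all four sequences through a case analysis. The existence of meets has since been reproved by Foldes and Radeleczki [4], also by induction on $n$, and by Foldes, Parker and Radeleczki [3], by decomposing a pair of codes into blocks. Neither paper treats submodularity.

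This paper works with internal nodes in place of leaves. The **profile** of a tree lists, for each $d$, the number of internal nodes of depth at least $d$. Profiles are familiar from dynamic programming for Huffman codes [5, 7]. We show that they are also coordinates for the imbalance ordering. Profiles are characterized by linear inequalities, and the componentwise maximum of two profiles satisfies them all. The minimum may violate one, in which case we subtract 1 from the offending entry. This step loses no common lower bound, which gives the lattice. It also does not increase cost, which together with convexity gives submodularity.

The whole proof is in Sections 2–4. It uses no induction on $n$, no contractions or expansions, no majorization, and no result from the literature. Section 5 recovers the related statements of [8] about majorization and recursive algorithms, and Section 6 gives extensions.

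## 2. Rooted Binary Trees, Profiles, and Huffman Codes.

### 2.1. Path-Length Sequences.

Binary trees here are rooted and **full**: every internal node has two children. We fix the number $n$ of leaves, so there are $n-1$ internal nodes. The case $n=1$ is trivial, and we assume $n\ge2$. The root has depth 0.

The **path-length sequence** $\boldsymbol\ell=\langle \ell_1\cdots\ell_n\rangle$ of a tree lists the depths of its leaves in ascending order. The letters $\boldsymbol\ell,\mathbf s,\mathbf t$ always denote such sequences. Given weights $w_1\ge\cdots\ge w_n\ge0$, the **weighted path-length** is

$$g_{\mathbf w}(\boldsymbol\ell)=\sum_{i=1}^n w_i\,\ell_i ,$$

and a **Huffman code** is a sequence that minimizes it.

### 2.2. Profiles determine Path-Length Sequences.

The representation below is that of Larmore and Przytycka [7]. Golin and Zhang [5] give an account of it in which, as here, some admissible sequences do not represent trees.

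DEFINITION 2.1. *The* **profile** *of a tree is the sequence $r=\langle r_0\ r_1\cdots\rangle$ in which $r_d$ is the number of internal nodes of depth at least $d$. For any sequence $r$, put*

$$m_d(r)=2r_d-r_{d+1}\qquad(d\ge0),$$
$$c_d(r)=m_{d-1}(r)-m_d(r)=2r_{d-1}-3r_d+r_{d+1}\qquad(d\ge1).$$

*A* **candidate** *is an eventually zero sequence $r$ of nonnegative integers with $r_0=n-1$ and $m_d(r)\le n$ for all $d$.*

THEOREM 2.2. *A tree with profile $r$ has $m_d(r)$ leaves of depth greater than $d$, and so $c_d(r)$ leaves of depth $d\ge1$. Its profile and its path-length sequence determine each other. The profiles are exactly the candidates $r$ with*

$$c_d(r)\ge0\quad\text{for all } d\ge1. \tag{2.1}$$

*Proof.* The nodes of depth greater than $d$ are the $2r_d$ children of the internal nodes of depth at least $d$. Of these, $r_{d+1}$ are internal, and the other $m_d(r)$ are leaves. Thus every profile is a candidate satisfying (2.1), and it determines the path-length sequence. That sequence in turn determines the numbers $m_d$, and these determine the eventually zero sequence $r$ through $2r_d=m_d+r_{d+1}$.

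Now let $r$ be a candidate satisfying (2.1), and put $i_d=r_d-r_{d+1}$. Then $i_0=m_0(r)-r_0\le1$, and (2.1) says that $i_{d+1}\le2i_d$ for all $d\ge0$. As $i_d$ is eventually zero, this also forces every $i_d\ge0$. So we can grow a tree level by level, making $i_d$ of the nodes at depth $d$ internal. Its profile is $r$. □

We write $r(\boldsymbol\ell)$ for the profile belonging to $\boldsymbol\ell$. Inequalities, maxima and minima of sequences are taken componentwise.

## 3. The Imbalance Lattice of Profiles.

In this section we identify the imbalance ordering with the ordering of profiles, and compute joins and meets.

Foldes and Radeleczki [4, proof of Proposition 3] observed that balancing never decreases the number of nodes down to a given depth. This is the easy half of Theorem 3.2; we have not found the converse elsewhere. Reaching a meet through reductions that keep all common lower bounds is the strategy of [3], with a different reduction. The outcome resembles Brylawski's lattice of integer partitions [1], where one of the two operations is componentwise on partial sums.

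### 3.1. Balancing Exchanges lower the Profile.

DEFINITION 3.1 ([8]). *A* **balancing exchange** *replaces three entries $p,\ q+1,\ q+1$ of a path-length sequence, where $p<q$, by $p+1,\ p+1,\ q$, and sorts the result. We write $\mathbf s\trianglelefteq\mathbf t$ if $\mathbf s$ is obtained from $\mathbf t$ by zero or more balancing exchanges. This is the* **imbalance ordering**.

THEOREM 3.2. *$\mathbf s\trianglelefteq\mathbf t$* **iff** *$r(\mathbf s)\le r(\mathbf t)$. In particular, $\trianglelefteq$ is a partial order.*

*Proof.* Swapping subtrees rooted at equal depths changes no depth, so the two leaves at depth $q+1$ in an exchange may be taken to be siblings. The exchange detaches them and hangs them from a leaf at depth $p$. It therefore moves one internal node from depth $q$ to depth $p$. That is, it subtracts 1 from $r_{p+1},\dots,r_q$ and changes no other entry. This proves the forward implication.

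Conversely, suppose $\delta=r(\mathbf t)-r(\mathbf s)$ is nonnegative and not zero. Every profile begins with $n-1,\ n-2$, so $\delta_0=\delta_1=0$. Let $p+1,\dots,q$ be a maximal run of indices on which $\delta$ is positive. Then $1\le p<q$ and $\delta_p=\delta_{q+1}=0$, so

$$c_p(\delta)=2\delta_{p-1}+\delta_{p+1}\ge1,\qquad c_{q+1}(\delta)=2\delta_q+\delta_{q+2}\ge2 .$$

Since $c_d(r(\mathbf t))=c_d(r(\mathbf s))+c_d(\delta)\ge c_d(\delta)$, the sequence $\mathbf t$ has an entry $p$ and two entries $q+1$. The exchange on these entries lowers $r(\mathbf t)$ by 1 on the run, so the new profile is still at least $r(\mathbf s)$. Repeating this reduces $\delta$ to zero. □

### 3.2. Joins are Maxima, and Meets are Repaired Minima.

We need one elementary fact about four numbers. It underlies the standard uncrossing of paths in Monge graphs (see, e.g., [2, Lemma 4.3]).

THEOREM 3.3. *Let $\lambda>0$ and let $x,x',y,y'$ be real. The two numbers*

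$$\lambda\max(x,y)-\max(x',y'),\qquad \lambda\min(x,y)-\min(x',y')$$

*lie weakly between $\lambda x-x'$ and $\lambda y-y'$, and have the same sum as that pair.*

*Proof.* The sums clearly agree. By symmetry assume $x\ge y$. If $x'\ge y'$, the two pairs are equal. Otherwise the new numbers are $\lambda x-y'$ and $\lambda y-x'$, and both are at least $\lambda y-y'$ and at most $\lambda x-x'$. □

Taking $\lambda=2$, we see that *the maximum and minimum of two candidates are candidates*.

DEFINITION 3.4. *If a candidate $v$ has $c_d(v)<0$ for some $d\ge1$, a* **repair** *at $d$ subtracts 1 from $v_d$.*

A repair is possible exactly when $3v_d>2v_{d-1}+v_{d+1}$, so it leaves $v_d$ nonnegative. Among the numbers $m_0,m_1,\dots$ it changes only the pair $(m_{d-1},m_d)$, as follows:

$$(\alpha,\ \beta)\ \longmapsto\ (\alpha+1,\ \beta-2),\qquad\text{where }\alpha<\beta\le n. \tag{3.1}$$

Hence the result is again a candidate.

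THEOREM 3.5. *The imbalance ordering is a lattice. If $a=r(\mathbf s)$ and $b=r(\mathbf t)$, then $r(\mathbf s\vee\mathbf t)=\max(a,b)$, and $r(\mathbf s\wedge\mathbf t)$ is obtained from $\min(a,b)$ by making repairs, in any order, until none is possible.*

*Proof.* By Theorem 3.2 we may work with profiles ordered componentwise. Let $u=\max(a,b)$ and $d\ge1$. If, say, $u_d=a_d$, then

$$3u_d=3a_d\le2a_{d-1}+a_{d+1}\le2u_{d-1}+u_{d+1}.$$

So the candidate $u$ satisfies (2.1). It is therefore a profile, and clearly the least upper bound.

Now start from the candidate $\min(a,b)$. Each repair lowers the sum of the entries, so the process stops, and by Theorem 2.2 it stops at a profile. This profile is a lower bound of $a$ and $b$. Suppose a profile $r$ lies below the current candidate $v$, and $v$ is repaired at $d$. Then

$$3r_d\le2r_{d-1}+r_{d+1}\le2v_{d-1}+v_{d+1}<3v_d ,$$

so $r_d\le v_d-1$, and $r$ lies below the repaired candidate too. Thus every common lower bound of $a$ and $b$ lies below the final profile. □

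## 4. Submodularity of Weighted Path-Length over the Lattice.

Formula (4.1) below and its Monge property come from [7]; see [5, Lemmas 1 and 4]. Golin and Zhang also show that an *optimal* admissible sequence represents a tree [5, Lemma 2], and this is the precedent for comparing costs across a repair. What we add is that the cost-reducing steps lead exactly to the meet. For submodular functions on componentwise lattices in general, see Topkis [9].

### 4.1. The Cost of a Candidate.

For $1\le k\le n$ let $W(k)$ be the sum of the $k$ smallest weights, and let $W(k)=0$ for $k\le0$. The increments of $W$ are $\dots,0,0,w_n,w_{n-1},\dots,w_1$. So $W$ is **nondecreasing and convex** on the integers $k\le n$. Define the **cost** of a candidate $r$ by

$$G(r)=\sum_{d\ge0}W(m_d(r)).$$

The entries of $\boldsymbol\ell$ that exceed $d$ are its last $m_d(r(\boldsymbol\ell))$ entries, and these carry the smallest weights. Therefore

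$$g_{\mathbf w}(\boldsymbol\ell)=\sum_{d\ge0}\ \sum_{i:\,\ell_i>d}w_i=G(r(\boldsymbol\ell)). \tag{4.1}$$

### 4.2. Submodularity on the Imbalance Lattice.

THEOREM 4.1. *If $w_1\ge\cdots\ge w_n\ge0$, then for all path-length sequences $\mathbf s,\mathbf t$ of length $n$,*

$$g_{\mathbf w}(\mathbf s\wedge\mathbf t)+g_{\mathbf w}(\mathbf s\vee\mathbf t)\ \le\ g_{\mathbf w}(\mathbf s)+g_{\mathbf w}(\mathbf t).$$

*Proof.* Let $a=r(\mathbf s)$, $b=r(\mathbf t)$, $u=\max(a,b)$ and $v=\min(a,b)$. By Theorem 3.3, $m_d(u)$ and $m_d(v)$ lie between $m_d(a)$ and $m_d(b)$ and have the same sum. Applying the convexity of $W$ and summing over $d$ gives

$$G(u)+G(v)\le G(a)+G(b).$$

No repair increases $G$, since in (3.1) we have

$$W(\alpha+1)-W(\alpha)\ \le\ W(\beta)-W(\beta-1)\ \le\ W(\beta)-W(\beta-2).$$

So Theorem 3.5 and (4.1) give $g_{\mathbf w}(\mathbf s\wedge\mathbf t)\le G(v)$ and $g_{\mathbf w}(\mathbf s\vee\mathbf t)=G(u)$. Finally $G(a)=g_{\mathbf w}(\mathbf s)$ and $G(b)=g_{\mathbf w}(\mathbf t)$. □

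This completes the proof of the theorem of Parker and Ram. Table 4.1 traces it on a pair of trees and a weight sequence taken from [8].

| | $r_0\cdots r_5$ | $m_0\cdots m_5$ | path-length sequence | $G$ |
|---|---|---|---|---|
| $a$ | 8 7 6 4 0 0 | 9 8 8 8 0 0 | $\mathbf s=\langle1\,4\,4\,4\,4\,4\,4\,4\,4\rangle$ | 1433 |
| $b$ | 8 7 5 4 3 1 | 9 9 6 5 5 2 | $\mathbf t=\langle2\,2\,2\,3\,5\,5\,5\,6\,6\rangle$ | 1297 |
| $\max(a,b)$ | 8 7 6 4 3 1 | 9 8 8 5 5 2 | $\mathbf s\vee\mathbf t=\langle1\,3\,3\,3\,5\,5\,5\,6\,6\rangle$ | 1276 |
| $\min(a,b)$ | 8 7 5 **4** 0 0 | 9 9 **6 8** 0 0 | none | 1454 |
| repaired | 8 7 5 **3** 0 0 | 9 9 **7 6** 0 0 | $\mathbf s\wedge\mathbf t=\langle2\,2\,3\,4\,4\,4\,4\,4\,4\rangle$ | 1359 |

TABLE 4.1. *A join and a meet for $n=9$ and $\mathbf w=\langle189\ 95\ 73\ 71\ 23\ 21\ 18\ 9\ 1\rangle$. One repair, at $d=3$, is needed.*

## 5. Majorization and the Recursive Algorithms.

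Parker and Ram also describe their ordering by majorization, and their lattice operations by recursion. The proof above needed neither description. We now derive both from it.

### 5.1. Imbalance is Majorization.

For sequences of length $n$, write $\mathbf x\preceq\mathbf y$ if $x_1+\cdots+x_k\le y_1+\cdots+y_k$ for all $k$. Let $2^{-\boldsymbol\ell}=\langle2^{-\ell_1}\cdots2^{-\ell_n}\rangle$. The next theorem is [8, Theorem 3.17]. Our proof is the classical test for majorization by piecewise linear convex functions [6], applied at powers of 2.

THEOREM 5.1. *$\mathbf s\trianglelefteq\mathbf t$* **iff** *$2^{-\mathbf s}\preceq2^{-\mathbf t}$.*

*Proof.* Put $\rho_d=\sum_i\max(0,\,1-2^{d-\ell_i})$. An entry $\ell_i$ contributes 1 to $2\rho_d-\rho_{d+1}$ if $\ell_i>d$, and 0 otherwise. So $\rho$ and $r(\boldsymbol\ell)$ have the same numbers $m_d$. Both are eventually zero, hence they are equal. At $d=0$ this is the Kraft equality $\sum_i2^{-\ell_i}=1$.

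Let $X_k(\boldsymbol\ell)$ be the sum of the last $k$ entries of $2^{-\boldsymbol\ell}$. By the Kraft equality, $2^{-\mathbf s}\preceq2^{-\mathbf t}$ means that $X_k(\mathbf s)\ge X_k(\mathbf t)$ for all $k$. The terms $1-2^{d-\ell_i}$ ascend with $i$, so

$$r_d(\boldsymbol\ell)=\max_{0\le k\le n}\bigl(k-2^dX_k(\boldsymbol\ell)\bigr), \tag{5.1}$$

and a given $k\ge1$ attains the maximum when $d=\ell_{n+1-k}$.

By (5.1), $2^{-\mathbf s}\preceq2^{-\mathbf t}$ implies $r(\mathbf s)\le r(\mathbf t)$. Conversely, if $r(\mathbf s)\le r(\mathbf t)$ and $1\le k\le n$, take $d=t_{n+1-k}$. Then

$$k-2^dX_k(\mathbf s)\le r_d(\mathbf s)\le r_d(\mathbf t)=k-2^dX_k(\mathbf t),$$

so $X_k(\mathbf s)\ge X_k(\mathbf t)$. Theorem 3.2 finishes the proof. □

The continuous counterpart of Theorem 4.1 [8, Theorem 4.2] is also immediate. For nonnegative $\mathbf x,\mathbf y$, the partial sums of $\mathbf x\sqcap\mathbf y$ and $\mathbf x\sqcup\mathbf y$ are by definition the minima and maxima of those of $\mathbf x$ and $\mathbf y$. By Theorem 3.3 with $\lambda=1$, their $i$-th entries lie between $x_i$ and $y_i$ and sum to $x_i+y_i$. Since $-\log_2$ is convex, $-\sum_iw_i\log_2x_i$ is submodular for all positive weights (with $-\log_20=+\infty$).

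### 5.2. Contractions and Expansions.

Let $\boldsymbol\ell$ have largest entry $h$. Its **contraction** $\boldsymbol\ell^-$ replaces two entries $h$ by one entry $h-1$. Its **upper expansion** $\boldsymbol\ell^+$ replaces one entry $h$ by two entries $h+1$. Its **lower expansion** $\boldsymbol\ell_+$ replaces one copy of the largest entry $p<h$ by two entries $p+1$; if $\boldsymbol\ell$ is constant, $\boldsymbol\ell_+=\boldsymbol\ell^+$. Splitting a leaf of depth $p$ adds 1 to $r_0,\dots,r_p$, and

$$r_d(\boldsymbol\ell^-)=\max(r_d(\boldsymbol\ell)-1,\ 0). \tag{5.2}$$

THEOREM 5.2. *For $n\ge3$, the join $\mathbf s\vee\mathbf t$ is the upper or lower expansion of $\mathbf s^-\vee\mathbf t^-$, and the meet $\mathbf s\wedge\mathbf t$ is the upper or lower expansion of $\mathbf s^-\wedge\mathbf t^-$.*

*Proof.* By (5.2), contraction commutes with maxima, so $(\mathbf s\vee\mathbf t)^-=\mathbf s^-\vee\mathbf t^-$. Every sequence is one of the two expansions of its contraction. This settles the join.

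Let $\boldsymbol\ell=\mathbf s\wedge\mathbf t$, and let $\mathbf z=\mathbf s^-\wedge\mathbf t^-$ have largest entry $h$. By (5.2), $\boldsymbol\ell^-\trianglelefteq\mathbf z$, so every entry of $\delta=r(\boldsymbol\ell)-r(\mathbf z)$ is at most 1. Also by (5.2), $r_d(\mathbf s)\ge r_d(\mathbf z)+1$ whenever $r_d(\mathbf s)>0$, which includes every $d<h$. The same holds for $\mathbf t$.

If $r_h(\mathbf s)$ and $r_h(\mathbf t)$ are both positive, it follows that $\mathbf z^+\trianglelefteq\boldsymbol\ell$. Moreover $r_h(\boldsymbol\ell)\le1$ forces $r_{h+1}(\boldsymbol\ell)=0$, so $\boldsymbol\ell\trianglelefteq\mathbf z^+$.

Otherwise $r_h(\boldsymbol\ell)=0$. Then $n\le2^h$, so $\mathbf z$, having $n-1$ entries, is not constant. Let $p$ be its largest entry below $h$. As before, $\mathbf z_+\trianglelefteq\boldsymbol\ell$. For $p<d<h$ the sequence $\mathbf z$ has no entry $d$, so $c_d(\delta)\ge0$, which gives $3\delta_d\le2+\delta_{d+1}$. Since $\delta_d=0$ for $d\ge h$, working backward gives $\delta_d\le0$ for all $d>p$. Hence $\boldsymbol\ell\trianglelefteq\mathbf z_+$. □

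So the join is the least of its two possible expansions that is an upper bound, and the meet is the greatest of its two that is a lower bound. These are the algorithms in [8, Theorem 3.18].

## 6. Other Applications.

### 6.1. Most Balanced Optimal Codes.

If $\mathbf s$ and $\mathbf t$ both minimize $g_{\mathbf w}$, then by Theorem 4.1 so do $\mathbf s\wedge\mathbf t$ and $\mathbf s\vee\mathbf t$. The Huffman codes for $\mathbf w$ thus form a sublattice, and there is a unique most balanced one, as observed in [8]. A bound $D\ge\log_2n$ on codeword length is the condition $r_D=0$, which joins and meets preserve. The same conclusion therefore holds for optimal length-limited codes.

### 6.2. Larger Alphabets and Convex Penalties.

Parker and Ram [8, Section 6] suggest extending their work to nonbinary codes. For full trees this only changes a coefficient, as it does in the dynamic program of [5]. Fix $K\ge2$ and $N\ge1$, and consider trees with $N$ internal nodes, each having $K$ children, so that $n=(K-1)N+1$. A balancing exchange now replaces an entry $p$ and $K$ entries $q+1$, where $p<q$, by $K$ entries $p+1$ and an entry $q$.

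THEOREM 6.1. *The path-length sequences of these trees form a lattice under the ordering generated by balancing exchanges, and $\mathbf s\trianglelefteq\mathbf t$* **iff** *$K^{-\mathbf s}\preceq K^{-\mathbf t}$. If $w_1\ge\cdots\ge w_n\ge0$ and $\varphi$ is nondecreasing and convex on the nonnegative integers, then $\sum_iw_i\,\varphi(\ell_i)$ is submodular on this lattice.*

*Proof.* In Definition 2.1 take $r_0=N$ and $m_d(r)=Kr_d-r_{d+1}$, so that $c_d(r)=Kr_{d-1}-(K+1)r_d+r_{d+1}$. The proofs of Theorems 2.2, 3.2 and 3.5 apply with the coefficients $2,3$ replaced by $K,K+1$. In the first, $i_0=m_0(r)-(K-1)N\le1$. In the second, profiles begin with $N,\ N-1$, and $c_{q+1}(\delta)\ge K$ supplies the $K$ leaves. A repair sends $(\alpha,\beta)$ to $(\alpha+1,\beta-K)$. The proof of Theorem 5.1 applies with $\sum_i\max(0,1-K^{d-\ell_i})=(K-1)\,r_d(\boldsymbol\ell)$.

Put $\gamma_d=\varphi(d+1)-\varphi(d)$, so that $0\le\gamma_0\le\gamma_1\le\cdots$. As in (4.1), the objective equals the constant $\varphi(0)\sum_iw_i$ plus $\sum_d\gamma_dW(m_d)$. The convexity step of Theorem 4.1 applies to each term of this sum. A repair at $d$ changes the sum by

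$$\gamma_{d-1}\bigl(W(\alpha+1)-W(\alpha)\bigr)-\gamma_d\bigl(W(\beta)-W(\beta-K)\bigr)\le0,$$

and submodularity follows as before. □
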